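# Actively Learning Multiclass Hypotheses at the Optimal Agnostic Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning reduces the cost of annotation by choosing which examples to label. For binary classes, Hanneke (2025) found the optimal leading term of the agnostic query complexity and asked for the answer with arbitrarily many labels. We answer this question. Suppose a class has Natarajan dimension $N$, DS dimension $D$, star number $\mathfrak s$, and best error at most $\beta$. We reach excess error $\varepsilon$ with confidence $1-\delta$ using
$$O\Big(\frac{\beta^2}{\varepsilon^2}\Big(N+\ln\frac1\delta\Big)\Big)+\tilde O\Big(D\Big(1+\frac\beta\varepsilon\Big)+\min\Big\{\mathfrak s,\frac N\varepsilon\Big\}\Big)$$
queries, for any finite or infinite label set. For every nondegenerate class, the first term is necessary up to a constant and the second up to logarithms. The third is optimal up to logarithms as a function of the three parameters. In particular, the $D/\varepsilon$ cost of passive learning disappears, even without noise. The main tool is a rule that learns where a given classifier is wrong at a cost governed by $N$ alone, although learning the correct labels requires $D$.

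## 1 Introduction

Many prediction tasks, from naming species to linking entities in text, have a very large set of possible answers. Unlabeled examples for these tasks are plentiful, but each label takes an expert's time. It is therefore natural to ask how few labels a learner needs when it may choose the examples.

Consider a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ with at least two members and a distribution $P$ on $\mathcal X\times\mathcal Y$. To avoid questions of measurability, we take both sets to be countable. The error of a classifier is $\mathrm{er}(f)=P(f(X)\ne Y)$. An active learner sees the points of an unlimited i.i.d. sample and adaptively queries their labels. It then outputs a classifier $f$, which need not lie in $\mathcal H$. The *query complexity* $Q(\varepsilon,\delta;\beta)$ is the smallest budget with which some learner guarantees
$$\mathrm{er}(f)\le\inf_{h\in\mathcal H}\mathrm{er}(h)+\varepsilon$$
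with probability at least $1-\delta$, for every $P$ whose infimum is at most $\beta$.

For binary classes of VC dimension $d$, Hanneke (2025) proved
$$Q=O\big((\beta/\varepsilon)^2(d+\ln(1/\delta))\big)+\tilde O\big(d\min\{\mathfrak s,1/\varepsilon\}\big).$$
The leading term matches lower bounds of Kääriäinen (2006) and Beygelzimer et al. (2009). He observed that the argument extends to more labels if $d$ is replaced by the graph dimension, which is the VC dimension of the loss class, and he left the optimal multiclass rate open.

The graph dimension can be far too large. For example, for each finite $A\subset\mathbb N$, let $h_A(x)=A$ if $x\in A$ and $h_A(x)=*$ otherwise (Daniely et al., 2015). A single label other than $*$ reveals the hypothesis, yet the graph dimension is infinite. Such classes are learnable without uniform convergence, and the binary analysis gives no bound for them.

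Three other parameters determine the answer.

- The **Natarajan dimension** $N$ is the largest number of points on which the patterns of $\mathcal H$ contain a product of two-element label sets.
- The **DS dimension** $D$ is the largest number of points on which the patterns contain a *pseudo-cube*. This is a finite nonempty set of patterns in which every member has, for each coordinate, a neighbor differing from it exactly there.
- The **star number** $\mathfrak s$ is the largest $k$, possibly infinite, for which there are points $x_1,\dots,x_k$ and hypotheses $h_0,\dots,h_k$ with $h_i(x_j)\ne h_0(x_j)$ if and only if $i=j$.

The definitions give $1\le N\le D\le\mathfrak s$. A class is learnable exactly when $D<\infty$, and $D$ can be arbitrarily large when $N=1$ (Brukhim et al., 2022). We prove that
$$Q(\varepsilon,\delta;\beta)=O\Big(\frac{\beta^2}{\varepsilon^2}\Big(N+\ln\frac1\delta\Big)\Big)+\tilde O\Big(D\Big(1+\frac\beta\varepsilon\Big)+\min\Big\{\mathfrak s,\frac N\varepsilon\Big\}\Big),\tag{1}$$
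where $\tilde O$ hides a polynomial in $\ln(D/(\varepsilon\delta))$.

Our learner alternates between two tasks. It first *isolates* a small region outside which its current classifier is already competitive. It then *repairs* the classifier by passive learning inside that region. Eventually the region has mass $O(\beta+\varepsilon)$, so a repair with accuracy of order $\varepsilon/(\beta+\varepsilon)$ suffices.

We make three contributions.

**1. Verification at the Natarajan Dimension.** From $O(N)$ correctly labeled examples, one can predict with small constant error whether a given classifier is wrong at a new point. This makes the cost of isolation independent of $D$. Without noise, (1) is at most $\tilde O(D+N/\varepsilon)$, whereas passive learning needs order $D/\varepsilon$ labels.

**2. A Sharp Leading Term.** The leading term of (1) has no extra logarithmic factor and does not depend on $|\mathcal Y|$. This improves the graph-dimension bound even for finite label sets, where that dimension can be of order $N\ln|\mathcal Y|$.

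**3. Matching Lower Bounds.** All three terms are needed. The term $D\beta/\varepsilon$ is absorbed by the others in binary learning, but it can dominate when there are many labels.

### 1.1 Additional Related Work

General agnostic active learning began with Balcan et al. (2006). Hanneke and Yang (2015) introduced the star number and used it in minimax bounds for binary classes. The idea of isolating a region of mass $O(\beta)$ and sampling it densely is due to Hanneke (2025). We construct the region differently, because the disagreement sets of a learnable multiclass problem can have infinite VC dimension.

In passive learning, Daniely and Shalev-Shwartz (2014) introduced the DS dimension. Pabbaraju (2026), building on Hanneke et al. (2026), showed that it bounds the density of the one-inclusion hypergraph. Together with Cohen et al. (2025), this gives agnostic sample complexity $\tilde O(N/\varepsilon^2+D/\varepsilon)$. Our repair step follows the plan of Cohen et al.: build a finite cover, extract short menus of labels, and learn within the menus. We add a chaining argument that removes the logarithms from the first term. The covers combine boosting-based compression (David et al., 2016) with enumeration of a learner's outputs, as in Hopkins et al. (2022).

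Our dependence on $\mathfrak s$ uses the sparsification method of Brakensiek and Guruswami (2025), which rests on the entropy argument of Gilmer (2022) and was sharpened by Lovett et al. (2026). We need a version in which the summands are hidden labels, and we prove it in Appendix C.

## 2 Reformulating Learning via One-Sided Covers

Write $\Gamma(f)=\{(x,y):f(x)=y\}$ for the set of examples that $f$ labels correctly. We identify a region $A\subseteq\mathcal X$ with $A\times\mathcal Y$. Throughout, $h^*\in\mathcal H$ is a fixed comparator unknown to the learner, and every subroutine uses fresh examples. In intermediate statements, $\tilde O$ hides a polynomial in the logarithms of the parameters involved, including the confidence.

Without uniform convergence, we cannot approximate all of $\mathcal H$. It will be enough to imitate $h^*$ on the examples where it is correct.

A *target* is a function $\varphi(x,y)$, such as the label $y$ itself. A *rule* maps finite multisets of examples to functions on $\mathcal X$.

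**Definition 2.1 (Weak rule).** A rule is *$r$-weak* for $\varphi$ on a set $G\subseteq\mathcal X\times\mathcal Y$ if the following holds. For every finitely supported distribution $\mu$ on $G$, some multiset of at most $r$ points from its support yields a function $f$ with $\mu(f(x)\ne\varphi(x,y))\le1/4$.

**Lemma 2.2 (One-sided cover).** Suppose a rule is $r$-weak for $\varphi$ on $G$, with $r\ge1$. For $\eta,\delta\in(0,1)$, let $b=r\ln^2(e/\eta)+\ln(1/\delta)$. From $O(b/\eta)$ labeled examples, and without knowing $G$, one can construct a nonempty set $\mathcal F$ with $\ln|\mathcal F|=O(b)$ such that, with probability at least $1-\delta$, some $f\in\mathcal F$ satisfies
$$P\big((X,Y)\in G,\ f(X)\ne\varphi(X,Y)\big)\le\eta.$$

The proof is in Appendix A. We apply the lemma to three rules. Two are known one-inclusion rules, reviewed in Appendix B. A *menu* of size $K$ assigns a set $L(x)$ of at most $K$ labels to each point.

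**Lemma 2.3.** For the target $\varphi(x,y)=y$:

1. There is a rule that is $4D$-weak on $\Gamma(h)$ for every $h\in\mathcal H$.
2. For each menu $L$ of size $K$, there is a rule that is $O(N\ln(2K))$-weak on $\Gamma(h)\cap\{y\in L(x)\}$ for every $h\in\mathcal H$.

The third rule is the subject of the next section.

## 3 Verifying Labels

Fix any classifier $g$. We want to predict whether $g$ is wrong at a point, without predicting the correct label. Reducing the training labels to "right" and "wrong" does not work: for $g\equiv*$ in the introductory example, it produces the class of all finite sets. Our rule keeps the labels and asks which of them could be changed to agree with $g$.

Let $S=((x_i,y_i))_{i\le m}$. A *reset* of $S$ is a set $R\subseteq\{i:y_i\ne g(x_i)\}$ such that replacing $y_i$ by $g(x_i)$ for all $i\in R$ gives a sample consistent with some member of $\mathcal H$. Define
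$$Z(S)=\sum_{R\text{ a reset of }S}e^{-|R|},\qquad u_S(x)=\frac{Z\big(S+(x,g(x))\big)}{Z(S)}\in[0,1],$$
where $+$ appends an example. The *verification rule* predicts that $g$ is wrong at $x$ exactly when $u_S(x)<1/2$. If $Z(S)=0$, it predicts that $g$ is right. The rule does not depend on the order of $S$.

**Lemma 3.1.** For every $g$ and every $h\in\mathcal H$, the verification rule is $1000N$-weak for the target $\mathbf 1[y\ne g(x)]$ on $\Gamma(h)$.

*Proof.* Put $n=500N$. Draw $2n$ independent examples from a finitely supported distribution on $\Gamma(h)$, and let $S_m$ consist of the first $m$. The empty set is a reset, so $Z(S_m)\ge1$.

If the resets shatter a set of indices, then $\mathcal H$ realizes the product of the pairs $\{y_i,g(x_i)\}$ on the corresponding points. Hence the resets have VC dimension at most $N$. By Sauer's lemma there are at most $e^B$ of them, where $B=N\ln(2en/N)$.

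Let $\pi_m(R)=e^{-|R|}/Z(S_m)$ be the induced distribution on resets. Its entropy is at most $B$, which means that
$$\ln Z(S_m)+\mathbb E_{R\sim\pi_m}|R|\le B.\tag{2}$$
Both terms on the left are nonnegative.

Now fix $n\le m<2n$. Let $(x,y)$ be example $m+1$, let $u=u_{S_m}(x)$, and set
$$a_m=\mathbb E\big[u\,\mathbf 1[y\ne g(x)]\big],\qquad b_m=\mathbb E\big[(1-u)\,\mathbf 1[y=g(x)]\big].$$
The rule trained on $S_m$ has expected error at most $2(a_m+b_m)$.

Suppose $y\ne g(x)$. The resets of $S_{m+1}$ that contain $m+1$ have total weight $uZ(S_m)/e$. The remaining resets are also resets of $S_m$, so their total weight is at most $Z(S_m)$. Thus
$$Z(S_{m+1})\le(1+u/e)Z(S_m),\qquad \pi_{m+1}(m+1\in R)\ge\frac u{e+1}.$$
By exchangeability and (2), $\mathbb E\,\pi_{m+1}(m+1\in R)\le B/(m+1)$. Therefore $a_m\le4B/n$.

If instead $y=g(x)$, then $Z(S_{m+1})=uZ(S_m)$. Using $\ln v\le v-1$ in both cases gives
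$$\mathbb E\ln Z(S_{m+1})-\mathbb E\ln Z(S_m)\le a_m/e-b_m.$$
Summing over $n\le m<2n$ and applying (2) yields $\sum b_m\le B+4B/e$. Hence $\sum(a_m+b_m)\le7B$. For some $m$, the expected error is therefore at most
$$\frac{14B}n=\frac{14\ln(1000e)}{500}<\frac14,$$
and some realization of $S_m$ attains this bound. ∎

The proof does not require $D$ to be finite.

## 4 Isolating Errors

Let $\mathcal A$ be a family of events and let $E$ be an event. In the main application, $\mathcal A$ consists of candidate regions and $E$ is the event that $g$ is wrong. We want to remove a small union of members of $\mathcal A$ so that $E$ occupies at most about half of what remains of each member.

Removing one member per round could take about $1/\eta$ rounds to reach accuracy $\eta$. We instead remove a whole tuple in each round and charge $\eta$ for each of its members. For a finite tuple $U$ from $\mathcal A$, write $|U|$ for its length. In set expressions, $U$ stands for the union of its members.

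**Algorithm 1: `Peel`$(\mathcal A,E,\eta)$**

1. Set $T=\lceil\log_2(8/\eta)\rceil$, $\gamma=1/(32T)$ and $\Delta_0=\emptyset$.
2. For $t=0,\dots,T$:
   - Set $\theta_t=1/4+(6t+1)\gamma$, and define
   $$\sigma_t(U)=P(U\setminus\Delta_t)+\eta|U|,\qquad F_t(U)=P\big((E\cap U)\setminus\Delta_t\big)-\theta_t\sigma_t(U).$$
   - Obtain estimates with $|\hat F_t(U)-F_t(U)|\le\gamma\sigma_t(U)$ for all $U$.
   - Let $U_t$ maximize $\hat F_t$, allowing the empty tuple, and set $\Delta_{t+1}=\Delta_t\cup U_t$.
3. Return the selected sets and their union $\Delta=\Delta_{T+1}$.

**Lemma 4.1.** Let $\eta\in(0,1)$. If the estimates are valid and $k$ sets are selected in total, then $P(\Delta)+\eta k\le4P(E)$. Moreover, every $A\in\mathcal A$ satisfies
$$P\big((A\cap E)\setminus\Delta\big)\le P\big((A\cap E^c)\setminus\Delta\big)+\eta.$$

**Lemma 4.2.** Estimates that are valid in all rounds with probability at least $1-\delta$ can be obtained from:

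1. $\tilde O(\ln(2|\mathcal A|)/\eta)$ labels, if $\mathcal A$ is finite;
2. $\tilde O(\mathfrak s)$ labels, if $\mathcal A$ consists of the regions $\{x:h(x)\ne g(x)\}$ for $h\in\mathcal H$ and a fixed classifier $g$.

Both proofs are in Appendix A. Combining these lemmas with verification gives the isolation step. For a region $A$, write $\mathrm{er}(f;A)=P(f(X)\ne Y,\ X\in A)$.

**Proposition 4.3.** Given any classifier $g$, one can use $\tilde O(\min\{\mathfrak s,N/\eta\})$ labels to find a region $\Delta$ such that, with probability at least $1-\delta$,
$$P(\Delta)\le4\,\mathrm{er}(g),\qquad \mathrm{er}(g;\Delta^c)\le\mathrm{er}(h^*;\Delta^c)+\eta.$$

*Proof.* Let $E=\{y\ne g(x)\}$ and $G=\Gamma(h^*)$. We first obtain a family $\mathcal A$ containing a region $A$ with
$$P\big(G\cap(A\triangle E)\big)\le\eta/2.\tag{3}$$
If $\mathfrak s\le N/\eta$, take the family in Lemma 4.2(2). The region $\{h^*\ne g\}$ makes the left side of (3) zero. Otherwise, apply Lemma 2.2 to the verification rule. This uses $\tilde O(N/\eta)$ labels and gives a family with $\ln|\mathcal A|=\tilde O(N)$ that contains such a region with probability at least $1-\delta/2$.

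Run `Peel`$(\mathcal A,E,\eta/2)$ with failure probability $\delta/2$. Lemma 4.2 bounds the cost, and Lemma 4.1 bounds $P(\Delta)$. Write $P'(B)=P(B\setminus\Delta)$. By Lemma 4.1 and (3),
$$\begin{aligned}
P'(G\cap E)&\le P'(A\cap E)+P\big(G\cap(E\setminus A)\big)\\
&\le P'(A\cap E^c)+\eta/2+P\big(G\cap(E\setminus A)\big)\\
&\le P'(G^c\cap E^c)+\eta.
\end{aligned}$$
Finally, $\mathrm{er}(g;\Delta^c)-\mathrm{er}(h^*;\Delta^c)=P'(G\cap E)-P'(G^c\cap E^c)$. ∎

## 5 Repairing Errors

Inside the isolated region we learn passively. Any logarithm in the passive leading term would carry over to (1), so we need the following bound.

**Proposition 5.1.** For $\alpha,\delta\in(0,1/2]$, there is a passive learner that uses
$$O\big((N+\ln(1/\delta))/\alpha^2\big)+\tilde O(D/\alpha)$$
examples and returns $f$ with $\mathrm{er}(f)\le\mathrm{er}(h^*)+\alpha$ with probability at least $1-\delta$.

The proof, in Appendix A, builds a one-sided cover at each scale $2^{-j}$. Ordinary chaining does not apply, because a classifier that is right wherever $h^*$ is right may still be far from $h^*$. However, such a classifier must then be much more accurate than $h^*$. We stop the chain at the first scale where this happens, and the gain pays for the last link.

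**Algorithm 2: `IsolateAndRepair`**

1. Set $\eta=\varepsilon/8$ and $T=\lceil\log_2(1/\eta)\rceil$. Choose any $g_0\in\mathcal H$.
2. For $t=0,\dots,T$:
   - Apply Proposition 4.3 to $g_t$ to obtain a region $\Delta$.
   - Set $\alpha_t=1/8$ if $t<T$, and $\alpha_T=\varepsilon/(8(2\beta+\varepsilon))$.
   - Apply Proposition 5.1 to $P(\cdot\mid X\in\Delta)$ with accuracy $\alpha_t$, obtaining $f_t$.
   - Let $g_{t+1}$ equal $f_t$ on $\Delta$ and $g_t$ elsewhere.
3. Return $g_{T+1}$.

The last passive call is allowed failure probability $\delta/2$. Every other call is allowed $\delta'=\delta/(6(T+1))$. To draw $n$ conditional examples, we scan $\lceil8(n+\ln(1/\delta'))/\eta\rceil$ fresh points and query the first $n$ that lie in $\Delta$. If there are too few, we set $f_t=g_t$. When $P(\Delta)\ge\eta$, a Chernoff bound shows that this happens with probability at most $\delta'$.

**Theorem 5.2.** For every class with $D<\infty$, all $\varepsilon,\delta\in(0,1/2)$ and all $\beta\in[0,1]$, the bound (1) holds.

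*Proof.* Choose $h^*$ with $\mathrm{er}(h^*)\le\inf_h\mathrm{er}(h)+\eta$. With probability at least $1-\delta$, none of the failures above occurs. In that case, adding the errors inside and outside $\Delta$ gives
$$\mathrm{er}(g_{t+1})\le\mathrm{er}(h^*)+2\eta+4\alpha_t\,\mathrm{er}(g_t).$$
One $\eta$ comes from isolation, and the other covers the case $P(\Delta)<\eta$.

For $t<T$, the right side is at most $\beta+3\eta+\mathrm{er}(g_t)/2$. Hence
$$\mathrm{er}(g_T)\le2\beta+6\eta+2^{-T}\le2\beta+\varepsilon.$$
The last round therefore leaves excess error at most $3\eta+\varepsilon/2<\varepsilon$.

The isolation steps use $\tilde O(\min\{\mathfrak s,N/\varepsilon\})$ labels in total. The first $T$ repairs use $\tilde O(D)$. The last repair uses
$$O\big((1+\beta/\varepsilon)^2(N+\ln(1/\delta))\big)+\tilde O\big(D(1+\beta/\varepsilon)\big).$$
These sum to (1), since $N+\ln(1/\delta)=\tilde O(D)$. Logarithms of $\mathfrak s$ arise only when $\mathfrak s\le N/\eta$, so they are covered by the notation in (1). ∎

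## 6 Optimality

Call $\mathcal H$ *nondegenerate* if two distinct members agree at some point. This excludes only classes, such as the constant functions, in which every correctly labeled example identifies the hypothesis.

**Theorem 6.1.** Let $\varepsilon,\delta\le1/100$ and $\beta\le1/2$. Every nondegenerate class with $D<\infty$ satisfies
$$Q(\varepsilon,\delta;\beta)=\Omega\Big(\frac{\beta^2}{\varepsilon^2}\Big(N+\ln\frac1\delta\Big)+D\Big(1+\frac\beta\varepsilon\Big)+\min\Big\{\mathfrak s,\frac1\varepsilon\Big\}\Big).$$
Moreover, for all integers $1\le N_0\le D_0\le s_0$, there is a class whose parameters $N,D,\mathfrak s$ are within a factor of two of $N_0,D_0,s_0$, and for which the last term can be replaced by $\min\{\mathfrak s,N/\varepsilon\}$.

The proof is in Appendix D. The first and last terms adapt the binary lower bounds cited in Section 1. For the middle term, we place mass $\beta$ on a pseudo-cube and show the correct label only with probability about $\varepsilon/\beta$. The remaining probability is spread so thinly over many labels that none of them is worth predicting.

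## 7 Generalizations

The arguments have two further consequences.

**a) Unknown noise level.** Algorithm 2 uses $\beta$ only to set $\alpha_T$. Unlabeled points give, with high probability, an estimate $\hat p$ of the last region's mass with $P(\Delta)\le\hat p\le2P(\Delta)+\varepsilon$. Taking $\alpha_T=\min\{1/8,\varepsilon/(2\hat p)\}$ preserves the error guarantee. On the success event, the number of queries then obeys (1) with $\beta=\inf_h\mathrm{er}(h)$.

**b) Auditing a classifier.** When $Y=h^*(X)$, the boosted vote in the proof of Lemma 2.2 can be computed directly. By Lemma 3.1, $\tilde O(N/\varepsilon)$ random examples then suffice to predict, with error $\varepsilon$, where any given classifier is wrong. Conversely, a Natarajan-shattered set turns this task into binary learning with VC dimension $N$. Thus finite Natarajan dimension characterizes this form of auditing, although it does not characterize learning.

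## Conclusion

The cost of agnostic multiclass active learning separates into finding the errors, discovering candidate labels, and deciding among the candidates. Only the second task depends on the DS dimension. The resulting bound is optimal in $N$, $D$ and $\mathfrak s$, up to a constant in the leading term and logarithms in the others. We have not optimized those logarithms or addressed running time. For an individual class, the last term lies between $\min\{\mathfrak s,1/\varepsilon\}$ and $\min\{\mathfrak s,N/\varepsilon\}$, and locating it would need a finer parameter.

## Appendix A: Delayed Proofs

Throughout, $C$ denotes a sufficiently large absolute constant and $P_n$ denotes an empirical distribution.

### Proof of Lemma 2.2

Let $T=\lceil7\ln(4/\eta)\rceil$ and draw $m=\lceil Cb/\eta\rceil$ examples. For each choice of $T$ multisets of at most $r$ sample indices, apply the rule to each multiset and take the plurality vote, breaking ties in a fixed way. Let $\mathcal F$ consist of these votes.

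The logarithm of the number of choices is at most
$$T\ln\binom{m+r}r\le rT\ln\frac{2em}r\le\frac{\eta m}{32}+rT\ln\frac{64eT}\eta\le\frac{\eta m}{16}-\ln\frac1\delta.$$
The middle step uses $\ln v\le av+\ln(1/a)$ with $a=\eta/(64eT)$. In particular, $\ln|\mathcal F|=O(b)$ and $rT\le m/2$.

We next show that some vote errs on at most $\eta m/4$ of the sample points in $G$. This is immediate if there are no such points. Otherwise, give each of them weight one. In each of $T$ rounds, choose a multiset whose output has weighted error at most $1/4$, and triple the weights of its mistakes. The total weight grows by a factor of at most $3/2$ per round. A point on which the final vote errs has weight at least $3^{T/2}$. So there are at most $m(\sqrt3/2)^T\le\eta m/4$ such points.

Finally, fix a choice of indices and condition on those examples. At least $m/2$ other examples remain independent of the vote. If the vote errs on a subset of $G$ of mass greater than $\eta$, a Chernoff bound shows that it makes at most $\eta m/4$ such errors with probability at most $e^{-\eta m/16}$. A union bound over the choices finishes the proof. ∎

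### Proof of Lemma 4.1

Write $s_t=\sigma_t(U_t)$. Since $\hat F_t(U_t)\ge\hat F_t(\emptyset)=0$,
$$P\big((E\cap U_t)\setminus\Delta_t\big)\ge(\theta_t-\gamma)s_t\ge s_t/4.\tag{4}$$
The events on the left are disjoint across rounds, and $\sum_ts_t=P(\Delta)+\eta k$. This proves the first claim and gives $s_0\le4$.

For $t<T$, let $W$ be the concatenation of $U_t$ and $U_{t+1}$, so that $\sigma_t(W)=s_t+s_{t+1}$. From $\hat F_t(W)\le\hat F_t(U_t)$ we obtain
$$P\big((E\cap U_{t+1})\setminus\Delta_{t+1}\big)-\theta_ts_{t+1}=F_t(W)-F_t(U_t)\le\gamma(2s_t+s_{t+1}).$$
By (4) in round $t+1$, the left side is at least $5\gamma s_{t+1}$. Hence $s_{t+1}\le s_t/2$.

It follows that $s_T\le4\cdot2^{-T}<\eta$, so $U_T$ is empty and $\Delta=\Delta_T$. Every single set $A$ therefore has $\hat F_T(A)\le0$. Since $\theta_T+\gamma\le1/2$,
$$P\big((A\cap E)\setminus\Delta\big)\le\tfrac12\big(P(A\setminus\Delta)+\eta\big),$$
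which rearranges to the second claim. ∎

### Proof of Lemma 4.2

Fix a round, condition on the past, and let $\delta_0=\delta/(T+1)$. The term $\theta_t\eta|U|$ is known. We must estimate the mean of $\mathbf 1_{U\setminus\Delta_t}(\mathbf 1_E-\theta_t)$ for every nonempty tuple $U$. Both estimates below depend only on the trace of $U$ on a finite sample, so a maximizer of $\hat F_t$ exists.

*Part 1.* Use the empirical mean of $n=\lceil4\ln(4|\mathcal A|/\delta_0)/(\gamma^2\eta)\rceil$ labeled examples. The variable lies in $[-1,1]$ and has second moment at most $\sigma_t(U)$. By Bernstein's inequality, the estimate for $U$ fails with probability at most
$$2e^{-n\gamma^2\sigma_t(U)/4}\le2\big(\delta_0/(4|\mathcal A|)\big)^{|U|}.$$
The sum over all nonempty tuples is at most $\delta_0$.

*Part 2.* The finite unions of members of $\mathcal A$ have VC dimension at most $\mathfrak s+1$. Indeed, suppose they shatter $x_1,\dots,x_k$. Each singleton is then the trace of a single member. So there are $h_1,\dots,h_k$ with $h_i(x_j)\ne g(x_j)$ exactly when $i=j$, and the first $k-1$ points form a star centered at $h_k$.

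We use the relative approximation theorem of Li et al. (2001). For a family of events of VC dimension at most $v$, a sample of size
$$n\ge C\,\frac{v\ln(e/\eta)+\ln(4/\delta_0)}{\gamma^2\eta}$$
satisfies $|P_n(B)-P(B)|\le(\gamma/4)(P(B)+\eta)$ for all its members $B$, with probability at least $1-\delta_0/4$. Apply this with $v=\mathfrak s+1$ to the events $U\setminus\Delta_t$ and to their intersections with $E$. Every empirical mean is then within $\gamma\sigma_t(U)/2$ of its expectation, and $P_n(U\setminus\Delta_t)\le2\sigma_t(U)$.

We query only part of this sample. The traces of the unions on the sample points outside $\Delta_t$ form a union-closed family that is known without labels. By Sauer's lemma, it has at most $(n+1)^{\mathfrak s+1}$ members. Apply Lemma C.3 with accuracy $\gamma/4$, failure probability $\delta_0/2$, and hidden values $a_i=\mathbf 1_E(x_i,y_i)-\theta_t$. It uses $\tilde O(\mathfrak s)$ labels and estimates every empirical mean to within
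$$(\gamma/4)P_n(U\setminus\Delta_t)\le\gamma\sigma_t(U)/2.$$
The two errors add to at most $\gamma\sigma_t(U)$. ∎

### Proof of Proposition 5.1

Let $M=N+\ln(1/\delta)$, $J=\lceil\log_2(2/\alpha)\rceil$, $\eta_j=2^{-j}$ and $G=\Gamma(h^*)$.

**Building the covers.** Apply Lemmas 2.2 and 2.3(1) with accuracy $\eta_J/4$ and failure probability $\delta/4$. This gives a set $\mathcal F$ with $\ln|\mathcal F|=\tilde O(D)$ that contains some $f$ with $P(G\setminus\Gamma(f))\le\eta_J/4$.

For each $j=1,\dots,J$, take the following two steps, each with failure probability $\delta2^{-j}/8$.

1. Run `Peel` on $\{\Gamma(f):f\in\mathcal F\}$ with $E=\mathcal X\times\mathcal Y$ and accuracy $\eta_j/4$. By Lemma 4.1, it selects at most $16/\eta_j$ classifiers, which together cover every $\Gamma(f)$ up to mass $\eta_j/4$. Their predictions form a menu $L_j$ with $P(G\cap\{y\notin L_j(x)\})\le\eta_j/2$.
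2. Apply Lemmas 2.2 and 2.3(2) to $L_j$ with accuracy $\eta_j/2$. Here $r=O(Nj)$.

This uses $\tilde O(D/\alpha)$ examples in total and produces sets $\mathcal F_j$ with $\ln|\mathcal F_j|=O(j^3M)$. With probability at least $1-\delta/2$, each $\mathcal F_j$ contains some $f_j$ with
$$P\big(G\setminus\Gamma(f_j)\big)\le\eta_j.\tag{5}$$

**Selecting a chain.** Identify each classifier with its set $\Gamma(f)$, and put $\mathcal F_0=\{\emptyset\}$. Draw $n=\lceil CM/\alpha^2\rceil$ fresh examples and set
$$\xi_j=\frac1n\ln\frac{2^{j+3}|\mathcal F_j||\mathcal F_{j-1}|}\delta=O(j^3M/n).$$
For $A\in\mathcal F_j$ and $A'\in\mathcal F_{j-1}$, write $\rho=P(A\triangle A')$ and $\hat\rho=P_n(A\triangle A')$.

Bernstein's inequality gives $|P_n(B)-P(B)|\le\sqrt{2P(B)\xi_j}+\xi_j$ for $B=A\setminus A'$ and for $B=A'\setminus A$. By a union bound, this holds for all such pairs and all $j$ with probability at least $1-\delta/2$. On that event, both
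$$|\hat\rho-\rho|\quad\text{and}\quad d(A,A'):=\big|(P_n-P)(A)-(P_n-P)(A')\big|$$
are at most $2\sqrt{\rho\xi_j}+2\xi_j$. Hence $\rho\le2\hat\rho+8\xi_j$ and $\hat\rho\le2\rho+3\xi_j$. The observable penalty $p_j(A,A')=3\sqrt{\hat\rho\xi_j}+8\xi_j$ therefore satisfies
$$d(A,A')\le p_j(A,A')\le5\sqrt{\rho\xi_j}+14\xi_j.\tag{6}$$

Among all chains $A_0,\dots,A_k$ with $1\le k\le J$ and $A_j\in\mathcal F_j$, choose one that maximizes
$$P_n(A_k)-\sum_{j=1}^kp_j(A_j,A_{j-1}),$$
and output its last member $\hat A$. Telescoping the first inequality of (6) shows that, for every chain,
$$P(\hat A)\ge P(A_k)-2\sum_{j=1}^kp_j(A_j,A_{j-1}).\tag{7}$$

**Choosing the comparison chain.** Let $A_j=\Gamma(f_j)$ and $a_j=P(A_j\setminus G)$ for $j\ge1$. Let $k$ be the first index with $a_k>2\eta_k$, or $J$ if there is none. By (5), $P(A_j\triangle G)\le3\eta_j$ for $1\le j<k$, and this also holds trivially for $j=0$. Thus
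$$P(A_j\triangle A_{j-1})\le7\eta_j+a_j\qquad(1\le j\le k),$$
which is at most $9\eta_j$ when $j<k$.

By (6) and the inequality $10\sqrt{a_k\xi_k}\le a_k/2+50\xi_k$,
$$2\sum_{j=1}^kp_j(A_j,A_{j-1})\le\frac{a_k}2+\sum_{j=1}^J\big(30\sqrt{\eta_j\xi_j}+78\xi_j\big).$$
The last sum is $O(\sqrt{M/n}+J^4M/n)$. Since $J^4\alpha$ is bounded, this is at most $\alpha/2$ for large $C$.

By (5), $P(A_k)\ge P(G)+a_k-\eta_k$. So (7) gives
$$P(\hat A)\ge P(G)+(a_k/2-\eta_k)-\alpha/2.$$
Either the term in parentheses is positive, or $k=J$ and it is at least $-\alpha/2$. In both cases $P(\hat A)\ge P(G)-\alpha$, which is the claim. ∎

## Appendix B: Background on One-Inclusion Rules

We prove Lemma 2.3 for completeness. The spanning argument is due to Hanneke et al. (2026) and its use for density is due to Pabbaraju (2026). The rules are those of Daniely and Shalev-Shwartz (2014) and Brukhim et al. (2022).

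Let $W\subseteq\mathcal Y^k$ have DS dimension at most $d$. We claim that each $w\in W$ can be assigned a set $I(w)$ of at most $d$ coordinates, so that whenever $w$ and $w'$ differ exactly at $i$, we have $i\in I(w)\cup I(w')$. We may assume $k>d$. Each pattern has finitely many options and each constraint involves two patterns, so by compactness we may also assume that $W$ is finite.

Fix $W'\subseteq W$ and a set $J$ of more than $d$ coordinates. Projections of pseudo-cubes are pseudo-cubes, so $W'|_J$ contains none. We can therefore delete its patterns one at a time, each having no remaining neighbor in some direction $i$. The indicator of agreeing with the deleted pattern on $J\setminus\{i\}$ equals one on that pattern and zero on all later ones. These indicators form a triangular system, so they span the real functions on $W'|_J$. By induction, $\mathbb R^{W'}$ has a basis of functions that each depend on at most $d$ coordinates.

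A *line* through $w$ is a direction $i$ together with the coordinates of $w$ outside $i$. The basis functions that ignore coordinate $i$ are linearly independent and constant on lines in direction $i$. Their number is thus at most the number of such lines meeting $W'$. Summing over $i$ shows that at least $(k-d)|W'|$ lines meet $W'$. By Hall's theorem, each $w\in W$ can be given $k-d$ of its lines, with no line given twice. Taking $I(w)$ to be the other $d$ directions proves the claim.

Now fix such an assignment for the patterns of $\mathcal H$ on each finite set of points. Given a sample and a test point $x$, the rule repeats the label of $x$ if $x$ was sampled. Otherwise, it considers the patterns on the sampled points together with $x$, and follows the pattern $w$ that agrees with the sample and has $x\notin I(w)$. There is at most one such pattern. In every undefined case it predicts a fixed label.

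Among $r+1$ examples from $\Gamma(h)$, this rule makes at most $d$ leave-one-out mistakes. By exchangeability, its expected error from $r=4d$ independent examples is below $1/4$. Taking $d=D$ proves part 1.

For part 2, use only the patterns that lie in the menu. Haussler and Long (1995) show that a set of patterns on $k$ points, with at most $K$ labels per point and Natarajan dimension at most $N$, has at most $\sum_{i\le N}\binom kiK^{2i}$ members. A $k$-dimensional pseudo-cube has at least $2^k$ members, by induction on its slices. So if the menu patterns contain one with $k\ge N$, then $2^k\le(ekK^2/N)^N$. Their DS dimension is therefore
$$O(N\ln(2K)),\tag{8}$$
and part 2 follows. ∎

## Appendix C: Sampling from Union-Closed Families

Throughout, $\mathcal U$ is a union-closed family on at most $n$ elements. It contains $\emptyset$ and satisfies $\ln|\mathcal U|\le B$, where $B\ge1$. The sequence of steps, from entropy to counting to repeated halving, follows Brakensiek and Guruswami (2025).

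**Lemma C.1.** If a random $U\in\mathcal U$ contains each element with probability at most $v$, then its entropy satisfies $H(U)\le8vB\ln(12n)+1/6$.

*Proof.* The cases $v=0$ and $v\ge1/2$ are immediate. Otherwise let $t=\lceil1/v\rceil$, so that $(1-v)^{t-1}\ge1/4$. Order the elements, and let $p_i$ be the probability that $i\in U$ given the memberships of the earlier elements.

Take $t$ independent copies of $U$, with corresponding variables $p_i^1,\dots,p_i^t$, and put $q_i=\prod_j(1-p_i^j)$. Their union lies in $\mathcal U$. Write $H_2$ for binary entropy in nats. Since conditioning reduces entropy, the chain rule gives
$$B\ge\sum_i\mathbb EH_2(q_i)\ge\sum_i\mathbb E\Big[q_i\sum_jp_i^j\Big]\ge\frac1{4v}\sum_i\mathbb E[p_i(1-p_i)].$$
The middle step uses $H_2(q)\ge q\ln(1/q)$, and the last step uses independence and $\mathbb Ep_i\le v$.

For $a\le1/2$, comparison with cross-entropy gives
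$$H_2(p)\le\min\{p,1-p\}\ln(1/a)+2a\le2p(1-p)\ln(1/a)+2a.$$
Take $a=1/(12n)$ and substitute into $H(U)=\sum_i\mathbb EH_2(p_i)$. ∎

**Lemma C.2.** For $\lambda\in(0,1]$, there is a set $I$ of size $O(B\ln(12n)\ln(3B)/\lambda)$ such that
$$\sum_{S\ne\emptyset}e^{-2\lambda w(S)}\le\frac12.$$
Here $S$ ranges over the distinct traces $U\setminus I$ with $U\in\mathcal U$, and $w(S)=\min\{|U|:U\setminus I=S\}$.

*Proof.* Define
$$c_I(S)=\min\{|U|+|U\cap I|:U\setminus I=S\},\qquad\Phi(I)=\ln\sum_Se^{-\lambda c_I(S)}.$$
The empty trace contributes one to the sum, and $\Phi(\emptyset)\le B$.

Consider the distribution on traces proportional to $e^{-\lambda c_I(S)}$. Its entropy is at least $\Phi(I)$, and the traces form a union-closed family of size at most $e^B$. If $\Phi(I)>1/3$, Lemma C.1 gives an element $i\notin I$ with marginal probability
$$v\ge\frac{\Phi(I)}{16B\ln(12n)}.$$

Adding $i$ to $I$ multiplies the weight of each trace containing $i$ by $e^{-\lambda}$. When two traces merge, only the larger weight is kept. Hence
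$$\Phi(I\cup\{i\})\le\Phi(I)-(1-e^{-\lambda})v\le\Big(1-\frac\lambda{32B\ln(12n)}\Big)\Phi(I).$$
Starting from $I=\emptyset$, we reach $\Phi(I)\le1/3$ within the stated number of steps. The claim follows from $c_I\le2w$ and $e^{1/3}-1<1/2$. ∎

**Lemma C.3.** For $\gamma,\delta\in(0,1)$, there is a random weight vector $\omega$, constructed from $\mathcal U$ alone, with at most $B\gamma^{-2}\,\mathrm{polylog}(2nB/\delta)$ nonzero entries and the following property. For each fixed vector $a$ with entries in $[-1,1]$, with probability at least $1-\delta$,
$$\Big|\sum_{i\in U}\omega_ia_i-\sum_{i\in U}a_i\Big|\le\gamma|U|\qquad\text{for all }U\in\mathcal U.$$

*Proof.* Set
$$L=\lceil\log_2(2n/\delta)\rceil,\quad\kappa=\frac\gamma{2L},\quad k=\lceil\log_2(8L/\delta)\rceil,\quad\lambda=\frac{\kappa^2}{4k}.$$
Let $V_0$ be the ground set. At each level $\ell<L$, apply Lemma C.2 to the restriction of $\mathcal U$ to $V_\ell$, obtaining $I_\ell$. Give its elements weight $2^\ell$. Form $V_{\ell+1}$ by keeping each element of $V_\ell\setminus I_\ell$ independently with probability $1/2$. All other weights are zero. This gives the support bound, and $V_L$ is empty with probability at least $1-\delta/2$.

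Let $b$ be either $a$ or the all-ones vector, and write $b(S)=\sum_{i\in S}b_i$. Conditionally on $V_\ell$, the quantity
$$e_\ell(U,b)=b(U\cap V_\ell)-b(U\cap I_\ell)-2b(U\cap V_{\ell+1})$$
is a sum of the values $b_i$ with independent random signs over the trace $S=(U\cap V_\ell)\setminus I_\ell$. Since $|S|\le w(S)$, Hoeffding's inequality shows that its magnitude exceeds $\kappa w(S)$ with probability at most
$$2e^{-\kappa^2w(S)/2}=2\big(e^{-2\lambda w(S)}\big)^k.$$
By Lemma C.2, the sum over nonempty traces, both vectors and all levels is at most $4L2^{-k}\le\delta/2$.

Outside these failure events, $|e_\ell(U,b)|\le\kappa|U\cap V_\ell|$ for all $U$ and $\ell$. The all-ones vector gives $2^\ell|U\cap V_\ell|\le(1+\kappa)^L|U|\le2|U|$. Since $V_L$ is empty, the total error for $a$ telescopes to $\sum_{\ell<L}2^\ell e_\ell(U,a)$. Its magnitude is at most $2L\kappa|U|=\gamma|U|$. ∎

## Appendix D: Lower Bounds

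We prove Theorem 6.1 one term at a time, since a sum of a fixed number of terms is comparable to their maximum. Consider a successful learner with budget $q$. Note that $q\ge1$, because $P$ may be concentrated on a point where two hypotheses disagree.

**The star term.** Take the uniform distribution on $k=\min\{\mathfrak s,\lfloor1/(2\varepsilon)\rfloor\}$ points of a star, with noiseless labels. A successful output is correct on all of them. If $q\le k/2$, then under the target $h_0$ some $x_i$ is queried with probability at most $1/2$. With probability at least $1/2-\delta$, the learner does not query $x_i$ and predicts $h_0(x_i)$ there. The same runs occur under $h_i$ and fail, a contradiction. So $q>k/2$.

**The terms $D$ and $D\beta/\varepsilon$.** Suppose $D\ge2$. Fixing one coordinate of a pseudo-cube leaves a pseudo-cube $W$ on $k=D-1$ points $x_1,\dots,x_k$, all of whose hypotheses share a label at another point $x_0$. Draw $w$ uniformly from $W$.

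Give each $x_i$ mass $p/k$, and give the remaining mass to $x_0$ with its shared label. At $x_i$, the label is $w_i$ with probability $\tau$, which we call a *reveal*. Otherwise it is uniform on a fixed set of $\lceil2/\tau\rceil$ labels. We tell the learner which of its queries are reveals.

Fix all randomness other than $w$. The event that $w_i$ is never revealed, and the output on that event, depend only on the other coordinates of $w$. Given those coordinates, $w_i$ is uniform on at least two values. So on that event the prediction at $x_i$ differs from $w_i$ with probability at least $1/2$.

The expected number of reveals is at most $\tau q$. If $\tau q\le k/2$, the expected fraction of wrong predictions is at least $1/4$. This fraction then exceeds $1/8$ with probability at least $1/7>\delta$. We apply this observation twice.

- Take $p=\tau=1$, which needs no extra labels. The distribution is realizable, and the excess error equals the fraction of wrong predictions. So $q=\Omega(D)$. This also covers $D\beta/\varepsilon$ when $\beta<16\varepsilon$.
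- If $\beta\ge16\varepsilon$ and $|\mathcal Y|\ge\beta/(8\varepsilon)$, take $p=\beta$ and $\tau=16\varepsilon/\beta$. The best error is at most $\beta$. Each wrong prediction adds at least $\beta\tau/(2k)=8\varepsilon/k$ to the excess error. So $q>k\beta/(32\varepsilon)$.

If $|\mathcal Y|<\beta/(8\varepsilon)$, then (8) with the full menu gives $D=O(N\beta/\varepsilon)$, so $D\beta/\varepsilon$ is dominated by the leading term. If $D=1$, then $D(1+\beta/\varepsilon)=O(1+\beta^2/\varepsilon^2)$, which is covered by $q\ge1$ and the leading term.

**The leading term.** Let $k=\max\{N-1,1\}$. There are $2^k$ hypotheses that share a label at a point $x_0$ and realize a product of label pairs on points $x_1,\dots,x_k$. This follows from shattering if $N\ge2$, and from nondegeneracy if $N=1$.

First let $\beta\ge8\varepsilon$, and put $\tau=2\varepsilon/\beta\le1/4$. Choose one of these hypotheses uniformly. Give each $x_i$ mass $2\beta/k$, with the chosen label appearing with probability $1/2+\tau$ and its partner otherwise. Put the remaining mass on $x_0$. The best error is at most $\beta$. Success implies the event $\mathcal S$ that at least $7k/8$ of the chosen labels are predicted.

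Compare this experiment with one in which all labels at $x_1,\dots,x_k$ are fair coins. There, $\mathcal S$ has probability at most $\min\{1/2,e^{-9k/32}\}$. By the chain rule, the KL divergence between the two joint laws of hypothesis and transcript is at most $4\tau^2q$ in either direction. Apply data processing to $\mathcal S$ in one direction and to its complement in the other, using $\mathrm{kl}(a,b)\ge a\ln(1/b)-H_2(a)$. This gives
$$4\tau^2q\ge0.99\cdot\frac{9k}{32}-H_2(0.01)\ge\frac k5,\qquad4\tau^2q\ge\frac12\ln\frac1\delta-\ln2\ge\frac14\ln\frac1\delta.$$
Hence $q=\Omega\big((\beta/\varepsilon)^2(N+\ln(1/\delta))\big)$.

Now let $0<\beta<8\varepsilon$. The part $N\beta^2/\varepsilon^2$ is $O(D)$ and is already covered. For the other part, give $x_1$ mass $32\varepsilon$, flip its label to the partner with probability $\nu=\beta/(32\varepsilon)\le1/4$, and put the remaining mass on $x_0$. The learner must identify which of the two labels is more likely. The two transcript laws overlap in mass at least $\nu^q$, so $2\delta\ge\nu^q$. Therefore
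$$q\ge\frac{\ln(1/(2\delta))}{\ln(1/\nu)}\ge\nu\ln\frac1{2\delta}=\Omega\Big(\frac{\beta^2}{\varepsilon^2}\ln\frac1\delta\Big).$$

**A class attaining the last term.** Brukhim et al. (2022) construct, in every dimension, a pseudo-cube of Natarajan dimension one. Take such a class on $D_0$ points. On $s_0$ further points, take the binary functions with at most $N_0$ ones. Let $\mathcal H$ be the product of these two classes. Projecting onto the two parts gives $N_0\le N\le N_0+1$ and $D_0\le D\le D_0+N_0$. Also $s_0\le\mathfrak s\le s_0+D_0$.

Let $b=\lfloor\min\{s_0/N_0,1/(8\varepsilon)\}\rfloor$. If $b<8$, the bound $q=\Omega(D)$ already suffices. Otherwise, take the uniform distribution on $N_0$ blocks of $b$ binary points. Independently in each block, label one uniformly random point with a one.

The probability that the learner makes at most $b/4$ queries in a given block and labels the whole block correctly is at most $(b/4+1)/b\le3/8$. To see this, fix all other randomness and follow the run in which that block answers only zeros. The hidden point must either be among the first $b/4$ positions queried there, or be the single position for which that run's output is correct.

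If $q\le N_0b/16$, at most a quarter of the blocks receive more than $b/4$ queries. The expected fraction of incorrect blocks is then at least $3/8$, so this fraction exceeds $1/8$ with probability at least $2/7>\delta$. On that event the error exceeds $1/(8b)\ge\varepsilon$. Therefore
$$q>N_0b/16=\Omega(\min\{\mathfrak s,N/\varepsilon\}).\qquad∎$$
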